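# SG-RULER: Learning a Kronecker-Sum Operator from One Tensor without Knowing the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker product, Kronecker sum and Sylvester models for tensor data all have covariance $f(\Psi_1\oplus\cdots\oplus\Psi_K)$. Each uses its own function $f$, and each estimation theory assumes that $f$ is known. We propose a procedure, called SG-RULER, that recovers the factors $\Psi_k$, up to unavoidable shifts and a common scale, when $f$ is an unknown decreasing function. From one Gaussian $n\times n\times n$ tensor its operator-norm error is $O(n^{-1/2})$, which cannot be improved even when $f$ is known. The factors may be dense, $f$ may be discontinuous, and the variance at low frequencies may be arbitrarily large. The structural assumption is spectral: the eigenvalues have no large gaps and follow a Weyl law on one band. We determine the minimax rate in terms of the sample size and the accuracy of that law. As an application, one noisy solution of a separable three-dimensional elliptic equation driven by white noise determines its stencil, its variable coefficients up to scale, and its order.

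## 1 Introduction

Multiway data from imaging and the physical sciences often consist of a few very large tensors, so their covariance can only be learned through a structured model. The usual choices are a Kronecker product (KP) (Tsiligkaridis et al., 2013) or a Kronecker sum (KS), imposed on the precision matrix (Kalaitzis et al., 2013; Greenewald et al., 2019) or on the covariance (Rudelson & Zhou, 2017). In the Sylvester model, the precision matrix is the square of a Kronecker sum (Wang et al., 2020). Wang & Hero (2021) interpret the Sylvester factors as discretized differential operators, and propose their SG-PALM algorithm as a way to learn a partial differential equation (PDE) from data. Wang et al. (2022) survey and compare these models.

The available guarantees treat one model at a time. For the KP model, maximum likelihood attains optimal rates with no sparsity or conditioning assumption (Franks et al., 2026; He & Cheng, 2026). Those proofs use a group invariance that the other models lack. Single-sample rates for the KS model assume sparsity and bounded eigenvalues (Greenewald et al., 2019; Zhou & Greenewald, 2024). The statistical theorem stated for the Sylvester model requires many samples and bounded eigenvalues, which excludes the Poisson equation that motivates it. Moreover, its pseudolikelihood estimator is in general inconsistent (Appendix E).

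There is a more basic obstacle to physical interpretation. An observer rarely knows the order of the equation, the spectrum of the forcing, or the level of sensor noise, and each of these changes the model. We ask whether the operator can be learned without choosing a model. Our contributions are as follows.

1. **An estimator for an unknown link.** For tensors of order at least three, SG-RULER recovers the factors from a single sample. It needs no sparsity, incoherence or condition number bound, and it costs about as much as forming the mode-wise Gram matrices. A variant treats matrices and irregular spectra.
2. **The minimax rate.** The rate is the sum of two terms. The first is unavoidable even with a known link. The second is a limit on identifiability, set by the coarseness of the spectra.
3. **A guarantee for PDE learning.** From one realization on an $n^3$ grid, we recover variable diffusivities and the order of a separable elliptic equation at rate $n^{-1/2}$. This includes the Poisson equation, whose covariance has condition number of order $n^4$.

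The closest work on unknown links is in graph signal processing. Segarra et al. (2017) take eigenvectors from the covariance and choose eigenvalues that make the graph sparse. Einizade & Hajipour Sardouie (2023), Zhang et al. (2023) and Buciulea et al. (2025) study product graphs in this spirit. We borrow the use of mode-wise eigenvectors, but determine the eigenvalues from additivity alone. That additivity fixes a scale is the principle of conjoint measurement (Luce & Tukey, 1964), and Horowitz (2001) eliminates an unknown regression link through ratios of partial derivatives. Here the covariates are unobserved eigenvalues, and their eigenvectors must be estimated from the same ill-conditioned tensor.

## 2 Background and Notation

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\times_k$ for the mode-$k$ product. The Kronecker sum $\bigoplus_k\Psi_k$ is the sum over $k$ of $\Psi_k$ acting on mode $k$.

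We observe independent tensors $\mathcal X^1,\dots,\mathcal X^N\in\mathbb R^{d_1\times\cdots\times d_K}$ and stack them along an extra mode to form $\mathcal X$. Put
$$d=\prod_k d_k,\qquad n=\max_k d_k,\qquad m_k=\frac{Nd}{d_k},\qquad \epsilon=\frac{n}{\sqrt{Nd}}.$$
Note that $\sqrt{n/m_k}\le\epsilon$. The mode-$k$ unfolding $X_{(k)}$ is $d_k\times m_k$, and its Gram matrix is $S_k=X_{(k)}X_{(k)}^T/m_k$.

A symmetric factor $\Psi_k$ has eigenvalues $a_{k,1}\le\dots\le a_{k,d_k}$ and quantile function $a_k(u)=a_{k,\lceil ud_k\rceil}$, for $0<u\le1$. The *cell* of index $i$ is the interval $((i-1)/d_k,\,i/d_k]$.

### 2.2 Tensor Graphical Models with an Unknown Link

We consider
$$\operatorname{vec}(\mathcal X^i)\sim\mathcal N\Big(0,\ f\Big(\bigoplus_{k=1}^K\Psi_k\Big)\Big),\tag{1}$$
where the *link* $f$ is nonnegative and decreasing. Special cases include the following.

| Model | Link $f(t)$ |
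|---|---|
| KP (with $\Psi_k$ the log precision factors) | $e^{-t}$ |
| KS precision | $t^{-1}$ |
| KS covariance | $\text{const}-t$ |
| Sylvester | $t^{-2}$ |
| Whittle–Matérn (Lindgren et al., 2011), with sensor noise | $\sigma_1(t+\kappa)^{-\nu}+\sigma_0$ |

Shifts of the factors and a common rescaling can be absorbed into $f$. We therefore normalize
$$a_{k,1}=0\ \text{ for all }k,\qquad \sum_k\|\Psi_k\|=1,\tag{2}$$
so that $f$ is a function on $[0,1]$.

For $K=1$ the factor is not identifiable, because any increasing function of $\Psi_1$ fits equally well. For $K\ge2$ the variance in the joint eigenbasis is $f(a_{1,i_1}+\dots+a_{K,i_K})$. Its level sets show which increment in one mode offsets a given increment in another, whatever $f$ is. One mode can thus serve as a ruler for the others.

## 3 The SG-RULER Algorithm

Let $K\ge3$. The algorithm takes a constant $L\ge1$ and a band of ranks $J_0=[u_0,u_0+3w]\subset(0,1)$. On this band, $a_1,a_2,a_3$ are assumed close to unknown smooth functions $\alpha_1,\alpha_2,\alpha_3$. Let $J=[u_-,u_+]$ be the middle third of $J_0$. Define the window $\theta(u)=\sin^2(\pi(u-u_-)/w)$ on $J$, and $\theta=0$ elsewhere.

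**Filtering.** For $j\le3$, let $\hat e_{j,1},\hat e_{j,2},\dots$ be orthonormal eigenvectors of $S_j$, in order of decreasing eigenvalue. For a function $q$ vanishing outside $J$, let $\bar q_i$ be its average over cell $i$, and put
$$\hat M_j[q]=\sum_i\bar q_i\,\hat e_{j,i}\hat e_{j,i}^T.$$
For a target mode $k$, let $j<l$ be the two smallest elements of $\{1,2,3\}\setminus\{k\}$. The filtered Gram matrix is
$$S_k[q]=\frac1{m_k}X_{(k)}\big(\mathcal X\times_j\hat M_j[q]\times_l\hat M_l[\theta]\big)_{(k)}^T.\tag{3}$$
Each estimated filter leaks some low-frequency energy. Filtering two modes multiplies the two leakage factors, and this removes the dependence on the condition number.

**Calibration.** For $u$ in cell $i$ of mode 1 and $v$ in cell $i'$ of mode 2, define the energy table
$$T(u,v)=\frac{d_1d_2}{Nd}\big\langle\mathcal X,\ \mathcal X\times_1\hat e_{1,i}\hat e_{1,i}^T\times_2\hat e_{2,i'}\hat e_{2,i'}^T\times_3\hat M_3[\theta]\big\rangle .$$
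If $T$ had the form $h(\alpha_1(u)+\alpha_2(v))$, it would satisfy $\alpha_2'\partial_uT=\alpha_1'\partial_vT$. This equation is linear in $(\alpha_1',\alpha_2')$ and does not contain $h$. We integrate it so that no derivative falls on the data. For $p=(p_1,p_2)$ and $u\in J$, let
$$\begin{aligned}\mathcal R_1(u;p,T)={}&\int_J\theta(v)p_2(v)\,[T(u,v)-T(u_-,v)]\,dv\\&+\int_{u_-}^u p_1(t)\int_J\theta'(v)T(t,v)\,dv\,dt.\end{aligned}$$
Define $\mathcal R_2$ by exchanging the roles of modes 1 and 2. Take a mesh of $n+1$ equally spaced points spanning $J$, and solve the linear program
$$\hat p\in\arg\min_p\ \max_{k=1,2}\ \max_{u\in\text{mesh}}|\mathcal R_k(u;p,T)|.\tag{4}$$
Here $p_1,p_2$ range over the $L$-Lipschitz functions $J\to[1/L,L]$ that are linear between mesh points.

**Measurement.** For $j=1,2$, put
$$\hat\alpha_j(u)=\int_{u_-}^u\hat p_j,\qquad \hat\ell_j=\hat\alpha_j(u_+),\qquad \beta_j=\hat\alpha_j/\hat\ell_j.$$
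Let $\omega$ be the symmetric tent function on $[0,1/2]$ with integral one. For $s\in\mathcal S=\{0,\frac1{2n},\dots,\frac12\}$, let
$$q_{j,s}(v)=\omega(\beta_j(v)-s)\,\beta_j'(v)\quad\text{on }J.$$
These filters are approximate translates of one another on the true eigenvalue scale. Differences of eigenvalues in another mode can therefore be read from the shift $s$ that offsets them.

> **Algorithm 1: SG-RULER**
>
> **Input:** the data $\mathcal X$, the band $J_0$ and the constant $L$.
>
> 1. Diagonalize $S_1,S_2,S_3$, form $T$, and solve (4).
> 2. For each $k$, with $j$ as in (3):
>    - Compute the eigenvalues $\lambda_{k,1}(s)\ge\lambda_{k,2}(s)\ge\cdots$ of $S_k[q_{j,s}]$ for all $s\in\mathcal S$.
>    - Set $\tilde a_{k,1}=0$, and set the pivot to $i^*=1$.
>    - For $i=2,\dots,d_k$, choose $s_i\in\mathcal S$ minimizing $|\lambda_{k,i^*}(s)-\lambda_{k,i}(0)|$, and set $\tilde a_{k,i}=\tilde a_{k,i^*}+\hat\ell_js_i$. If $s_i\ge1/8$, reset $i^*=i$.
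>    - Form $\tilde\Psi_k$ from $S_k[q_{j,0}]$ by replacing each eigenvalue $\lambda_{k,i}(0)$ with $\tilde a_{k,i}$.
>
> **Output:** $\hat\Psi_k=\tilde\Psi_k/\sum_{k'}\|\tilde\Psi_{k'}\|$, with $0/0=0$.

### 3.1 Computational Complexity

The Gram matrices, the changes of basis and the table $T$ cost $O(nNd)$ operations. So do the Gram matrices of all slices along the ruler mode $j$. Combining these into the $n+1$ matrices $S_k[q_{j,s}]$ and diagonalizing them costs $O(n^4)$. Under the sample size condition of Theorem 4.1, the total is $O(nNd)$, plus one linear program with $O(n)$ variables and constraints.

## 4 Convergence Analysis

We state the main results here and prove them in the Appendix. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $K,L,w$ unless stated otherwise.

**(A1 – Weyl law on a band)** For $k=1,2,3$ there is a function $\alpha_k$ on $J_0$, whose derivative is $L$-Lipschitz with values in $[1/L,L]$, such that $\sup_{J_0}|a_k-\alpha_k|\le\delta$.

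**(A2 – No large gaps)** For every $k$, consecutive eigenvalues of $\Psi_k$ differ by at most $w/(4L)$.

**(A3 – Decreasing link)** The link $f:[0,1]\to[0,\infty)$ is such that $f(t)+t/L$ is nonincreasing. Also $f(\tau)\le L$, where $\tau=\min_{k\le3}a_k(u_0)$.

These conditions say nothing about eigenvectors, and they put no upper bound on $f$ below $\tau$. The algorithm is invariant to rescaling the data, so (A3) need only hold for a multiple of $f$.

**Theorem 4.1.** *Let $K\ge3$ and $Nd\ge n^3/L$. Under (1), (2) and (A1–A3), with probability at least $1-Ce^{-n}$, SG-RULER satisfies*
$$\max_k\|\hat\Psi_k-\Psi_k\|\le C\Big(\frac n{\sqrt{Nd}}+\delta\Big).$$

For one $n\times n\times n$ tensor the bound is $C(n^{-1/2}+\delta)$. The operators of Section 5 satisfy (A1) with $\delta=O(n^{-1/2})$. The operator norm dominates every entry, so thresholding at the bound recovers each graph exactly whenever its nonzero weights exceed twice the bound.

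If the link is Lipschitz and the sample can be split, neither a third mode nor a Weyl law is needed.

**Theorem 4.2.** *Let $K\ge2$ and $N\ge2$. Under (1) and (2), suppose that $0\le f\le L$ and that all difference quotients of $f$ lie in $[-L,-1/L]$. Suppose that each $\Psi_k$ has norm at least $1/L$ and eigenvalue gaps at most $\delta$. Then an estimator computed from $K$ eigendecompositions and $K-1$ linear programs satisfies*
$$\max_k\|\hat\Psi_k-\Psi_k\|\le C(\epsilon\log n+\delta)$$
*with probability at least $1-C/n$.*

Both error terms are necessary.

**Theorem 4.3.** *Let $K\ge2$, $d_1=\dots=d_K=n\ge C$, $L\ge\max(8,K)$ and $2/n\le\delta\le w/(2L)$. For every estimator there is a model (1)–(2) under which*
$$\max_k\|\hat\Psi_k-\Psi_k\|\ge c(\epsilon+\delta)$$
*with probability at least $1/2$. Its link and factors satisfy the assumptions of Theorem 4.2, and also (A1–A3) if $K\ge3$. The lower bound $c\epsilon$ holds even when the link is known to be the Sylvester link $(1+t)^{-2}$ and all eigenvalues are known.*

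For equal side lengths, Theorem 4.1 thus gives the minimax rate, and Theorem 4.2 is within a logarithm of it. When $\delta\lesssim\epsilon$, not knowing the model costs only a constant factor. For one square matrix we have $\epsilon=1$, so three is the smallest order at which a single tensor with equal sides suffices.

## 5 Physical Interpretability

Consider the operator $-\sum_{k=1}^3\partial_k(\varrho_k(x_k)\partial_k)$ on the unit cube, with Dirichlet boundary conditions. Write $\varrho_{k,i}=\varrho_k\big(\frac{i+1/2}{n+1}\big)$. Up to a mesh factor, the finite-difference matrix is $\bigoplus_k\Phi_k$, where $\Phi_k$ is the symmetric tridiagonal $n\times n$ matrix with
$$(\Phi_k)_{ii}=\varrho_{k,i-1}+\varrho_{k,i},\qquad(\Phi_k)_{i,i+1}=-\varrho_{k,i}.$$
We observe one centered Gaussian tensor with covariance
$$\sigma_1\Big(\bigoplus_k\Phi_k+\kappa I\Big)^{-\nu}+\sigma_0I.\tag{5}$$
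The Poisson equation with white forcing has $\nu=2$ and $\kappa=0$. The KS precision model has $\nu=1$.

**Corollary 5.1.** *Let each $\varrho_k$ be $B$-Lipschitz with values in $[1/B,B]$. Let $\nu,\sigma_1\in[1/B,B]$ and $\kappa,\sigma_0\in[0,B]$. There are $L,J_0,C$, depending only on $B$, such that for $n\ge C$ the following hold with probability at least $1-Ce^{-n}$.*

1. *The off-diagonal entries of $\hat\Psi_k$ with modulus above $n^{-1/4}$ are exactly those at which $\Phi_k$ is nonzero.*
2. *With $W=\sum_k(\lambda_{\max}(\Phi_k)-\lambda_{\min}(\Phi_k))$,*
$$\max_{k,\ 1\le i<n}|W(\hat\Psi_k)_{i,i+1}+\varrho_{k,i}|\le Cn^{-1/2}.$$
3. *A four-parameter fit, defined in Appendix D, estimates $\nu$ to within $Cn^{-1/2}$. If $\sigma_1$ is known, it estimates $W$ to the same accuracy.*

When $\sigma_1$ is unknown, $W$ is not identifiable, because a rescaling of the operator can be absorbed into $\sigma_1$. The algorithm never uses the order of the grid points, so it finds the stencil even if each axis has been shuffled. Part 3 shows that one tensor also decides between the KS and Sylvester models.

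## 6 Conclusion

The KP, KS and Sylvester models differ only in a link function. When the factors have sufficiently rich spectra, the additive structure identifies them without the link, from one sample and at the optimal rate. This justifies reading the learned factors as differential operators.

The spectral assumptions are the price of the unknown link, and the results for known models cited above do not need them. Our analysis is restricted to Gaussian data and symmetric factors. It does not cover convection terms, or singular links when $K=2$.

# Appendix

Sections A, B and C prove Theorems 4.1, 4.2 and 4.3. Section D proves Corollary 5.1. Section E gives the example of inconsistency mentioned in the Introduction.

## A Proof of Theorem 4.1

The proof has four steps.

1. The estimated filters are accurate and suppress low frequencies.
2. The filtered Gram matrices are close to smooth functions of the factors.
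3. The program (4) recovers the eigenvalue scale on the band.
4. The ruler transfers this scale to all eigenvalues.

Put $\eta=\epsilon+\delta$. Both $\hat\Psi_k$ and $\Psi_k$ have norm at most one, so we may assume that $\eta$ is below a small constant. Then (A1) gives, for $j\le3$ and $u\in J$,
$$a_j(u)\ge a_j(u_0)+c,\qquad \tau+c\le\alpha_j(u)\le\|\Psi_j\|,\qquad 1/n\le C\delta.\tag{6}$$
The last inequality holds because $a_1$ is constant on a subinterval of $J_0$ of length at least $\min(w,1/d_1)$, across which $\alpha_1$ rises by at most $2\delta$.

The algorithm is equivariant under orthogonal changes of basis in each mode. We therefore take every $\Psi_k$ diagonal, with increasing diagonal. The entries of $\mathcal X$ are then independent, with variances $f(\sum_ka_{k,i_k})$.

Call an array *tame* if its entries are independent centered Gaussians with variances at most $L$. Let $Y$ be a tame $p\times m$ matrix with $p\le n\le m$. Each of the following holds with probability at least $1-2e^{-2n}$.

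- **(G1)** $\|YY^T-\mathbb EYY^T\|\le C\sqrt{nm}$.
- **(G2)** $\|Y\Pi\|\le C\sqrt n$, for an orthogonal projector $\Pi$ of rank at most $n$ that is independent of $Y$.
- **(G3)** A tame $p_1\times p_2\times p_3$ array $\mathcal Z$ satisfies $\langle\mathcal Z,x\otimes y\otimes z\rangle\le C\sqrt{p_1+p_2+p_3+n}$ for all unit vectors $x,y,z$.

Indeed, for fixed unit vectors, $\|Y^Tx\|^2$ is a sum of $m$ independent squared Gaussians of variance at most $L$, and the multilinear forms in (G2) and (G3) are Gaussian with variance at most $L$. Bernstein's inequality, Gaussian tails and union bounds over nets give the claims (Vershynin, 2018, Chapter 4).

We use $O(n^2)$ such events and work on their intersection, which has probability at least $1-Ce^{-n}$. A *test function* is a function on $[0,1]$ that vanishes outside $J$ and is $C$-Lipschitz. All bounds below hold simultaneously for all test functions.

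### A.1 The Estimated Filters

Fix $j\le3$ and let $i_0=\lceil u_0d_j\rceil$. Let $P_j$ project onto the coordinates $i<i_0$. Call an index *active* if its cell meets $J$, and let $\hat\Pi_j$ project onto the span of the $\hat e_{j,i}$ with $i$ active. Put $M_j[q]=\operatorname{diag}(\bar q_i)$.

**Lemma A.1.**

- *(a) $\|\hat\Pi_jP_j\|\le C\epsilon$ and $\|\hat\Pi_jP_jX_{(j)}\|\le C\epsilon\sqrt{m_j}$.*
- *(b) $\|(\Psi_j-a_{j,i}I)\hat e_{j,i}\|\le C\epsilon$ for every active $i$.*
- *(c) $\|\hat M_j[q]-M_j[q]\|_*\le C\eta d_j$ for every test function $q$.*

*Proof.* Drop the index $j$. Let $Y_0$ consist of the rows $i<i_0$ of the unfolding, and $Y_1$ of the remaining rows. Let $S_{00},S_{01},S_{11}$ be the corresponding blocks of $S$.

We have $\mathbb ES=g(\Psi)$, where $g$ is an average of translates of $f$. By (A3), $g(a)-g(a')\ge(a'-a)/L$ for $a\le a'$, and $g_0:=g(a_{i_0})\le L$. The matrix $Y_1$ is tame, so (G1) gives $\|S_{11}-\mathbb ES_{11}\|\le C\epsilon$.

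The matrix $Y_0$ need not be tame, but we only need a lower bound on $S_{00}$. Since $f$ decreases, we can write $Y_0=Y'+Y''$, on an enlarged probability space, as a sum of independent Gaussian matrices in which the rows of $Y'$ are independent and distributed as row $i_0$. Let $\Pi''$ project onto the row space of $Y''$. By (G1) and (G2),
$$Y_0Y_0^T\succeq Y_0(I-\Pi'')Y_0^T=Y'(I-\Pi'')Y'^T\succeq m(g_0-C_1\epsilon)I.$$

Let $G$ be block diagonal with blocks $S_{00}+C_1\epsilon I$ and $\mathbb ES_{11}$, and put $D=(G+I)^{-1/2}$. The diagonal blocks of $D(S-G)D$ have norm $O(\epsilon)$. For the off-diagonal block, let $\Pi_0$ project onto the row space of $Y_0$, which is independent of $Y_1$. Since $\|D_{00}Y_0\|\le\sqrt m$, (G2) gives
$$\|D_{00}S_{01}\|\le m^{-1}\|D_{00}Y_0\|\,\|Y_1\Pi_0\|\le C\epsilon .$$
Thus $\|D(S+I)D-I\|\le C\epsilon$. Inverting,
$$(S+I)^{-1}=D^2+DED,\qquad\|E\|\le C\epsilon.\tag{7}$$

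Let $r_1\le r_2\le\cdots$ be the eigenvalues of $D^2$. Since $G_{00}\succeq g_0I$, the first $i_0-1$ come from the first block, and $r_i=1/(1+g(a_i))$ for $i\ge i_0$. With $\bar a_i=\max(a_i,a_{i_0})$, it follows that
$$|\bar a_i-\bar a_{i'}|\le C|r_i-r_{i'}|\quad\text{for all }i,i'.$$
By (7) and Weyl's inequality, the eigenvalue $\hat r_i$ of $(S+I)^{-1}$ at $\hat e_i$ is $r_i+O(\epsilon)$. Hence $\|(D^2-r_iI)\hat e_i\|\le C\epsilon$. Expand this in an eigenbasis of $D^2$. Because $\bar a$ is constant on the first block, the choice of basis there does not matter, and
$$\sum_{i'}(\bar a_i-\bar a_{i'})^2(\hat e_i)_{i'}^2\le C\epsilon^2\quad\text{for every }i.\tag{8}$$

*(b)* For active $i$, (6) gives $|a_i-a_{i'}|\le C|\bar a_i-\bar a_{i'}|$ for all $i'$. Apply (8).

*(c)* Moving $u$ and $u'$ to their nearest points in $J_0$ does not change $q(u)$ or $q(u')$. Applying (A1) at those points and averaging over cells gives $|\bar q_i-\bar q_{i'}|\le C(|\bar a_i-\bar a_{i'}|+\delta)$. By (8),
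$$\|\hat M[q]-M[q]\|_F^2=\sum_{i,i'}(\bar q_i-\bar q_{i'})^2(\hat e_i)_{i'}^2\le C\eta^2d_j.$$
The nuclear norm is at most $\sqrt{d_j}$ times the Frobenius norm.

*(a)* Let $V$ have the active $\hat e_i$ as its columns, and let $\hat R$ be the diagonal matrix of the corresponding $\hat r_i$. By (6), $\hat R\succeq(r_{i_0}+c)I$. Put $U=PD^{-1}V$. Multiplying (7) by $PD^{-1}$ on the left and by $V$ on the right gives
$$U\hat R=D^2U+PEDV.$$
Since $\|D^2P\|\le r_{i_0}$, we get $(r_{i_0}+c)\|U\|\le r_{i_0}\|U\|+C\epsilon$. So $\|U\|\le C\epsilon$. Both claims follow from $U^TU\succeq V^TP(S+I)PV$. ∎

### A.2 The Filtered Gram Matrices

Fix $k$, with $j,l$ as in (3). Let $f^\circ$ agree with $f$ on $[\tau,1]$, and extend it to $\mathbb R$ by its endpoint values. Let $\bar f_k(t)$ be the average of $f^\circ(t+b)$ over the eigenvalues $b$ of the Kronecker sum of the factors other than $k,j,l$, with $b=0$ if $K=3$. Define
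$$h_k(t)=\int_J\theta(z)\bar f_k(t+\alpha_l(z))\,dz,\qquad\Gamma_{k,q}(a)=\int_Jq(v)h_k(a+\alpha_j(v))\,dv.$$
Note that $h_1=h_2$.

The window smooths the link. The function $\rho=(\theta/\alpha_l')\circ\alpha_l^{-1}$, extended by zero, is bounded and Lipschitz, and $h_k'(t)=\int\rho(y-t)\,d\bar f_k(y)$. The total variation of $\bar f_k$ is at most $L$. Together with (A3) and (6), this gives
$$|h_k|,\ |h_k'|,\ \operatorname{Lip}(h_k')\le C\ \text{ on }\mathbb R,\qquad h_k'\le-c\ \text{ on }[0,\|\Psi_k\|+\|\Psi_j\|].\tag{9}$$

**Lemma A.2.** *For every test function $q$, $\ \|S_k[q]-\Gamma_{k,q}(\Psi_k)\|\le C\eta$.*

*Proof.* For a unit vector $x\in\mathbb R^{d_k}$, put $z=X_{(k)}^Tx$. Let $\hat F=\hat M_j[q]\otimes\hat M_l[\theta]$ and $F=M_j[q]\otimes M_l[\theta]$, acting as the identity on the remaining modes. Then $x^TS_k[q]x=z^T\hat Fz/m_k$.

Split $\mathcal X=\mathcal X'+\mathcal X''$, where $\mathcal X''=\mathcal X\times_jP_j\times_lP_l$, and split $z=z'+z''$ accordingly. The tensor $\mathcal X'$ is tame, and $Fz''=0$.

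*The low-frequency corner.* Apply the first bound of Lemma A.1(a) in mode $l$ and the second in mode $j$. This gives
$$\|(\hat\Pi_j\otimes\hat\Pi_l)z''\|\le\|\hat\Pi_lP_l\|\,\|\hat\Pi_jP_jX_{(j)}\|_F\le C\epsilon^2\sqrt{d_jm_j}=C\epsilon n\le C\epsilon\sqrt{m_k},\tag{10}$$
where the last step uses $m_k\ge n^2/L$.

*The dependence of the filters on the data.* View $\mathcal X'$ as a $d_k\times d_j\times(m_k/d_j)$ array. Since $m_k/d_j\ge n/L$, (G3) shows that the mode-$j$ unfolding of $z'$ satisfies $\|z'_{(j)}\|^2\le Cm_k/d_j$, uniformly in $x$. The same holds in mode $l$. In particular, $\|z'\|^2\le Cm_k$. The range of $\hat F$ lies in that of $\hat\Pi_j\otimes\hat\Pi_l$, so (10) yields
$$|z^T\hat Fz-z'^T\hat Fz'|\le C\epsilon m_k.$$

For symmetric $\Delta$ acting on mode $j$ and $M$ acting on mode $l$, the spectral decomposition of $\Delta$ gives
$$|z'^T(\Delta\otimes M)z'|\le\|\Delta\|_*\|M\|\,\|z'_{(j)}\|^2,$$
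and likewise with $j$ and $l$ exchanged. Apply this to the two terms of
$$\hat F-F=(\hat M_j[q]-M_j[q])\otimes\hat M_l[\theta]+M_j[q]\otimes(\hat M_l[\theta]-M_l[\theta]).$$
Lemma A.1(c) gives $|z'^T(\hat F-F)z'|\le C\eta m_k$. Hence $S_k[q]$ is within $C\eta$ of $S^\circ=X_{(k)}FX_{(k)}^T/m_k$.

*Concentration.* By summation by parts, $M_j[q]$ is a linear combination of the projectors onto the coordinates $\{i,\dots,d_j\}$ with $i\ge i_0$. The absolute values of the coefficients sum to at most $C$. The same holds for $M_l[\theta]$. Apply (G1) to the at most $n^2$ tame matrices selected by products of these projectors. This gives $\|S^\circ-\mathbb ES^\circ\|\le C\epsilon$ for all $q$ at once, where the expectation is computed with $q$ held fixed.

*The mean.* The matrix $\mathbb ES^\circ$ is diagonal. Its entry at an eigenvalue $a$ of $\Psi_k$ is
$$\int_Jq(v)\int_J\theta(y)\bar f_k\big(a+a_j(v)+a_l(y)\big)\,dy\,dv.$$
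By monotonicity and (A1), the inner integral lies between the two values $h_k(a+\alpha_j(v)\pm2\delta)$. By (9), the entry is $\Gamma_{k,q}(a)+O(\delta)$. ∎

### A.3 Calibration

**Lemma A.3.** *There is $\gamma\in[L^{-2},L^2]$ such that, for $j=1,2$ and all $u\in J$,*
$$\hat\alpha_j(u)=\gamma\,(\alpha_j(u)-\alpha_j(u_-))+O(\eta).$$

*Proof.* Let $H(u,v)=h_1(\alpha_1(u)+\alpha_2(v))$. Take $u\in J$ in cell $i$ and a test function $q$. Lemmas A.2 and A.1(b), with the Lipschitz continuity of $\Gamma_{1,q}$, give
$$\int q(v)T(u,v)\,dv=\hat e_{1,i}^TS_1[q]\hat e_{1,i}=\Gamma_{1,q}(a_{1,i})+O(\eta)=\int q(v)H(u,v)\,dv+O(\eta).$$
The same holds with the modes exchanged. Both $\theta p_k$ and $\theta'$ are test functions. Hence
$$\mathcal R_k(u;p,T)=\mathcal R_k(u;p,H)+O(\eta)\tag{11}$$
uniformly over $u\in J$ and feasible $p$.

Let $\xi(u,v)=-h_1'(\alpha_1(u)+\alpha_2(v))$. By (9), $\xi$ is $C$-Lipschitz with values in $[c,C]$. Put
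$$Z_1(u)=\int_J\theta(v)\alpha_2'(v)\xi(u,v)\,dv,$$
and let $\mathcal K_1$ be the Markov operator on $J$ with kernel $\theta(v)\alpha_2'(v)\xi(u,v)/Z_1(u)$. Define $Z_2$ and $\mathcal K_2$ symmetrically. Both kernels are bounded and $C$-Lipschitz, and they dominate $c\theta$ in the integration variable. Each operator therefore contracts the oscillation $\operatorname{osc}y=\sup y-\inf y$ by a factor $1-c$ (Doeblin's argument).

Write $y_k=p_k/\alpha_k'$. We have $\partial_uH=-\alpha_1'\xi$, and integration by parts gives $\int\theta'(v)H(u,v)\,dv=Z_1(u)$. Therefore
$$\frac{d}{du}\mathcal R_1(u;p,H)=\alpha_1'Z_1\,(y_1-\mathcal K_1y_2),\qquad\mathcal R_1(u_-;p,H)=0,\tag{12}$$
and symmetrically for $\mathcal R_2$.

The piecewise linear interpolants of $\alpha_1',\alpha_2'$ are feasible and have $y_k=1+O(1/n)$. By (6), (11) and (12), the optimal value of (4) is $O(\eta)$. By (12), the residuals for $H$ are $C$-Lipschitz, so a bound on the mesh extends to all of $J$. Thus
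$$\sup_{u\in J}|\mathcal R_k(u;\hat p,H)|\le C\eta.$$

Now take $p=\hat p$, and set $\bar y_1=\mathcal K_1y_2$, $\bar y_2=\mathcal K_2y_1$ and $\zeta_k=y_k-\bar y_k$. By (12), $\zeta_k=\mathcal R_k'/(\alpha_k'Z_k)$. Integration by parts gives
$$\Big|\int_{u_-}^u\varphi\,\zeta_k\Big|\le C\eta\,(\|\varphi\|_\infty+\operatorname{Lip}\varphi)\quad\text{for all }u\in J.\tag{13}$$
Taking $\varphi$ to be a section of a kernel shows that
$$\bar y_1=\mathcal K_1\bar y_2+O(\eta),\qquad\bar y_2=\mathcal K_2\bar y_1+O(\eta)$$
uniformly on $J$. The contraction property now gives $\operatorname{osc}\bar y_k\le C\eta$. So both functions equal $\gamma+O(\eta)$, where $\gamma=\bar y_2(u_-)$. This number is an average of $y_1$, so it lies in $[L^{-2},L^2]$.

Finally, $\hat\alpha_k(u)=\int_{u_-}^u\alpha_k'(\bar y_k+\zeta_k)$. Applying (13) with $\varphi=\alpha_k'$ completes the proof. ∎

### A.4 Measurement

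Fix $k$ and its ruler mode $j$. Let $\ell=\alpha_j(u_+)-\alpha_j(u_-)\ge w/L$. By Lemma A.3,
$$\hat\ell_j=\gamma\ell+O(\eta),\qquad \alpha_j=\alpha_j(u_-)+\ell\beta_j+O(\eta)\ \text{ on }J.$$
Define
$$\psi(t)=\int\omega(y)\,h_k(t+\alpha_j(u_-)+\ell y)\,dy.$$
Each $q_{j,s}$ is a test function. Substituting $y=\beta_j(v)-s$ in Lemma A.2, and then using Weyl's inequality, gives
$$\|S_k[q_{j,s}]-\psi(\Psi_k+\ell sI)\|\le C\eta,\qquad\lambda_{k,i}(s)=\psi(a_{k,i}+\ell s)+O(\eta).\tag{14}$$
By (9), $\psi'$ is $C$-Lipschitz, and it lies in $[-C,-c]$ on $[0,\|\Psi_k\|+\ell/2]$.

*Eigenvalues.* We show by induction that, when index $i$ is processed with pivot $i^*$,
$$0\le a_{k,i}-a_{k,i^*}\le\ell/2\qquad\text{and}\qquad\ell s_i=a_{k,i}-a_{k,i^*}+O(\eta).\tag{15}$$
The first statement implies the second, with a constant independent of $i$. Indeed, some $s\in\mathcal S$ has $\ell s=a_{k,i}-a_{k,i^*}+O(1/n)$. By (14), the minimum defining $s_i$ is then $O(\eta)$, and $|\psi'|\ge c$ gives the claim.

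For the first statement, either $i-1$ is the pivot, or $s_{i-1}<1/8$ and hence $a_{k,i-1}-a_{k,i^*}\le\ell/8+C\eta$. By (A2), the next gap is at most $\ell/4$. This proves (15).

Each change of pivot advances $a_{k,i^*}$ by at least $\ell/8-C\eta\ge c$. There are therefore at most $C$ changes. Summing (15) along the pivots gives
$$\tilde a_{k,i}=\gamma a_{k,i}+O(\eta)\quad\text{for all }i.\tag{16}$$

*Matrices.* Extend the inverse of $\psi$ on $[0,\|\Psi_k\|+\ell/2]$ to a function $\phi$ supported in $[-C,C]$ with $C$-Lipschitz derivative. Symmetric matrices satisfy $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$. Fourier inversion and the Cauchy–Schwarz inequality then give
$$\|\phi(A)-\phi(A')\|\le C\big(\|\phi'\|_{L^2}+\|\phi''\|_{L^2}\big)\|A-A'\|.$$
By (14), $\|\phi(S_k[q_{j,0}])-\Psi_k\|\le C\eta$. The matrices $\tilde\Psi_k$ and $\gamma\phi(S_k[q_{j,0}])$ share an eigenbasis. By (14) and (16), their corresponding eigenvalues differ by $O(\eta)$.

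Thus $\|\tilde\Psi_k-\gamma\Psi_k\|\le C\eta$, with the same $\gamma$ for every $k$. By (2), $\sum_k\|\tilde\Psi_k\|=\gamma+O(\eta)$. Dividing proves Theorem 4.1. ∎

## B Proof of Theorem 4.2

Put $\eta=\epsilon\log n+\delta$, which we may assume is small. Take the factors diagonal, as in Section A. Split the observations into two groups, each of size at least $N/3$.

**Step 1: eigenvectors.** Compute $S_k$ and $\hat e_{k,i}$ from the first group. By (G1), $\|S_k-g_k(\Psi_k)\|\le C\epsilon$, where $g_k$ has difference quotients in $[-L,-1/L]$. By Weyl's inequality,
$$\|(\Psi_k-a_{k,i}I)\hat e_{k,i}\|\le C\epsilon\quad\text{for all }i.$$
Caspers et al. (2014) prove that, for self-adjoint $A,A'$ and Schatten norms with $1<p<\infty$,
$$\|\phi(A)-\phi(A')\|_p\le C\tfrac{p^2}{p-1}\operatorname{Lip}(\phi)\|A-A'\|_p.$$
Take $p=2+\log n$, and let $\phi$ be a Lipschitz extension of $g_k^{-1}$. It follows that
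$$\Big\|\sum_ia_{k,i}\hat e_{k,i}\hat e_{k,i}^T-\Psi_k\Big\|\le C\eta.\tag{17}$$

**Step 2: the linear programs.** Fix $k\ge2$. Contract the second group with $\hat e_{1,i}$ and $\hat e_{k,i'}$, and let $T_{ii'}$ be the mean square of the resulting entries. Given the first group, these entries are tame, and there are at least $1/(3\epsilon^2)$ of them. By Bernstein's inequality and Step 1, with probability at least $1-C/n$,
$$T_{ii'}=h(a_{1,i}+a_{k,i'})+O(\eta)\quad\text{for all }i,i'.$$
Here $h$ is the average of the translates of $f$ by the eigenvalues of the remaining modes.

Minimize $\max_{i,i'}|x_i+y_{i'}-\phi(T_{ii'})|$ over vectors $x,y$ with $x_1=y_1=0$ and functions $\phi$ on $\mathbb R$ with difference quotients in $[-L,-1/L]$. Only finitely many values of $\phi$ matter, so this is a linear program. An extension of $h^{-1}$ shows that its value is $O(\eta)$.

At an optimum, $\chi=\phi\circ h$ has difference quotients in $[L^{-2},L^2]$, and $x_i+y_{i'}=\chi(a_{1,i}+a_{k,i'})+O(\eta)$. Setting $i'=1$ or $i=1$ gives $x_i=\chi(a_{1,i})+O(\eta)$ and $y_{i'}=\chi(a_{k,i'})+O(\eta)$. Since the gaps are at most $\delta$,
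$$\chi(s+t)=\chi(s)+\chi(t)+O(\eta)\quad\text{on }[0,\|\Psi_1\|]\times[0,\|\Psi_k\|].$$

**Step 3: linearity.** We use a doubling argument in the style of Hyers (1941). Let $\ell=1/L$, $\gamma=\chi(\ell)/\ell\in[c,C]$ and $\chi_0(t)=\chi(t)-\gamma t$. Then $\chi_0(t+\ell)=\chi_0(t)+O(\eta)$ for $0\le t\le\max(\|\Psi_1\|,\|\Psi_k\|)$.

Let $t$ maximize $|\chi_0|$ on $[0,\ell]$, and let $t'$ be whichever of $2t$ and $2t-\ell$ lies in $[0,\ell]$. Then $2\chi_0(t)=\chi_0(t')+O(\eta)$, so the maximum is $O(\eta)$. At most $L$ translations by $\ell$ extend this bound to both spectra. Hence
$$x_i=\gamma a_{1,i}+O(\eta),\qquad y_{i'}=\gamma a_{k,i'}+O(\eta).$$
Dividing by $x_{d_1}$ estimates both spectra in the unit $\|\Psi_1\|$, which does not depend on $k$. Attach these values to the eigenvectors $\hat e_{k,i}$, and divide by the sum of the norms. With (17), this proves the theorem. ∎

## C Proof of Theorem 4.3

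It suffices to prove the two lower bounds separately. Let $f(t)=(1+t)^{-2}$ and $\alpha_k(u)=u/K$.

**The term $\epsilon$.** Let every $\Psi_k$ be diagonal, with entries $(i-1)/(K(n-1))$. Its quantile function is within $1/(Kn)$ of $\alpha_k$, and all the assumptions hold.

Choose $e^{cn}$ unit vectors $v$, at mutual distance at least $1/2$, in the span of the coordinate vectors $e_i$ with $i>n/2$. Put $t=c_0\epsilon$, and replace $\Psi_1$ by
$$\Psi^v=O_v\Psi_1O_v^T,\qquad O_v=\exp\big(t(ve_1^T-e_1v^T)\big).$$
The eigenvalues are unchanged. Since $\Psi_1e_1=0$, we have $\Psi^ve_1=-t\Psi_1v+O(t^2)$. Also $\Psi_1\succeq cI$ on the chosen span. For small $c_0$, the matrices $\Psi^v$ are therefore $ct$-separated in operator norm.

The difference $\Psi^v-\Psi_1$ has rank at most four and norm at most $2t$. All the precision matrices have spectrum in $[1,4]$. The Kullback–Leibler divergence from the unrotated model is therefore at most
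$$CN(d/n)\|\Psi^v-\Psi_1\|_F^2\le Cc_0^2n.$$
For small $c_0$, Fano's inequality gives the bound $c\epsilon$.

**The term $\delta$.** Let $M=\lceil1/\delta\rceil$ and $\Delta=1/(KM)$. Give every factor the diagonal entries $\Delta\lfloor M(i-1)/(n-1)\rfloor$. Since $M<n-1$, the gaps are at most $\Delta$, and zero is a repeated eigenvalue.

Move the last zero of $\Psi_1$ to $\Delta/3$ in one model and to $2\Delta/3$ in another. Call the two Kronecker sums $A$ and $A'$. In both models the quantile functions are within $\Delta+1/(Kn)\le\delta$ of $\alpha_k$, and the gaps are at most $\delta/2$.

Let $\varphi$ be the piecewise linear map that fixes each multiple $r\Delta$, $r\in\mathbb Z$, and sends $r\Delta+2\Delta/3$ to $r\Delta+\Delta/3$. Its slopes are $1/2$ and $2$, and $\varphi(A')=A$. The models $(A,f)$ and $(A',f\circ\varphi)$ both satisfy the assumptions, and they have the same covariance. Their first factors are $\Delta/3\ge c\delta$ apart. Under one of them, any estimator errs by at least $\Delta/6$ with probability at least $1/2$. ∎

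## D Proof of Corollary 5.1

In this section, constants depend only on $B$.

**The spectrum.** Fix $k$ and drop it from the notation. Cut the indices into consecutive blocks of length of order $\sqrt n$. Deleting the couplings between blocks changes $\Phi$ by a matrix of rank $O(\sqrt n)$. Freezing $\varrho$ on each block then changes it by $O(n^{-1/2})$ in norm. A frozen block of size $b$ has eigenvalues $4\varrho\sin^2(\pi i/(2b+2))$, for $1\le i\le b$.

By interlacing and Weyl's inequality, the fraction of eigenvalues of $\Phi$ below $\lambda$ is therefore $F(\lambda)+O(n^{-1/2})$, uniformly on compact subsets of $(0,4/B)$, where
$$F(\lambda)=\frac2\pi\int_0^1\arcsin\sqrt{\frac{\lambda}{4\varrho(x)}}\,dx.$$
On such subsets $F'$ is bounded above and away from zero, and $F''$ is bounded. Take $J_0=[\frac1{10B},\frac1{5B}]$. The bounds
$$4B^{-1}\sin^2(\pi u/2)\le F^{-1}(u)\le4B\sin^2(\pi u/2)$$
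show that $F^{-1}(J_0)\subset[c,1/B]$. So the quantile function of $\Phi$ equals $F^{-1}+O(n^{-1/2})$ on $J_0$.

The unit eigenvectors of a frozen block have entries $O(n^{-1/4})$. Extended by zero, they are approximate eigenvectors of $\Phi$ with residual $O(n^{-1/4})$. The spectrum of $\Phi$ lies in $[0,4\max\varrho]$. Using the block nearest a maximizer of $\varrho$ shows that it is $O(n^{-1/4})$-dense in this interval.

It follows that $W\in[c,C]$. The normalized factors $\Psi_k=(\Phi_k-\lambda_{\min}(\Phi_k)I)/W$ satisfy (A1) with $\delta=Cn^{-1/2}$, and $\tau\ge c$. The normalized link has the form
$$f_\vartheta(t)=\sigma(t+\kappa')^{-\nu}+\sigma_0,\qquad\sigma=\sigma_1W^{-\nu},\quad\kappa'>0,$$
where $\vartheta=(\nu,\sigma,\kappa',\sigma_0)$ lies in a fixed box $\Theta=[c,C]^2\times[0,C]^2$. So (A3) holds for large $L$, and (A2) then holds for large $n$. Theorem 4.1 gives parts 1 and 2.

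**The link.** Let $\hat a_k$ be the quantile function of $\hat\Psi_k$. Choose $\hat\vartheta$ to minimize $\max_{s\in\mathcal S}|\lambda_{1,1}(s)-\Lambda_{\vartheta'}(s)|$ over $\vartheta'\in\Theta$, where
$$\Lambda_{\vartheta'}(s)=\int_J\int_J q_{2,s}(v)\theta(z)f_{\vartheta'}\big(\hat a_2(v)+\hat a_3(z)\big)\,dv\,dz.$$
Use the notation of Section A.4 with $k=1$. Let $\mu$ be the image of the measure $\omega(y)\theta(z)\,dy\,dz$ under the map $(y,z)\mapsto\alpha_2(u_-)+\ell y+\alpha_3(z)$. It has mass $w/2$ and is supported in $[c,1]$.

The links $f_{\vartheta'}$ are uniformly Lipschitz on $[c,\infty)$. Theorem 4.1 and Lemma A.3 therefore give
$$\Lambda_{\vartheta'}(s)=\int f_{\vartheta'}(\ell s+y)\,d\mu(y)+O(n^{-1/2}).$$
By (14), $\lambda_{1,1}(s)$ satisfies the same formula with $\vartheta'=\vartheta$. Hence
$$\sup_{0\le t\le w/(2L)}\Big|\int(f_{\hat\vartheta}-f_\vartheta)(t+y)\,d\mu(y)\Big|\le Cn^{-1/2}.\tag{18}$$

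We claim that the left side is at least $c\|\hat\vartheta-\vartheta\|$, uniformly over pairs in $\Theta$ and positive measures of mass $w/2$ on $[c,1]$. Suppose not, and pass to a convergent subsequence of counterexamples. The measures converge weakly to some $\mu$. The quotients $(f_{\hat\vartheta}-f_\vartheta)/\|\hat\vartheta-\vartheta\|$ converge locally uniformly on $(0,\infty)$ to a function $Q$, and $\int Q(t+y)\,d\mu(y)=0$ for all $t$ in an interval.

If the two parameter limits differ, $Q$ is a nonzero multiple of the difference of two distinct links. If they agree, $Q$ is a nontrivial linear combination of
$$1,\qquad(t+\kappa')^{-\nu},\qquad(t+\kappa')^{-\nu-1},\qquad(t+\kappa')^{-\nu}\log(t+\kappa').$$
In both cases $Q(t)=\int_{[0,\infty)}e^{-tx}\,d\pi(x)$ for a nonzero signed measure $\pi$, with absolute convergence for $t>0$. The Laplace transform of the measure $\big(\int e^{-xy}d\mu(y)\big)\,d\pi(x)$ then vanishes on an interval. The factor in parentheses is positive, so uniqueness of Laplace transforms forces $\pi=0$, a contradiction.

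So (18) gives $\|\hat\vartheta-\vartheta\|\le Cn^{-1/2}$. Since $W=(\sigma_1/\sigma)^{1/\nu}$, part 3 follows. ∎

## E Inconsistency of the Sylvester Pseudolikelihood

Let $G$ be the adjacency matrix of a cycle on at least five vertices, and let $0<r<1/2$. Let $A$ be $I-rG$ acting on mode 1. This is a sparse, well-conditioned Kronecker sum whose other factors are multiples of the identity. Draw data with covariance $A^{-2}$.

Let $N\to\infty$ with penalty parameters $o(N)$, which includes the choice in Theorem 4.1 of Wang & Hero (2021). Their objective, divided by $N$, converges almost surely to
$$A'\longmapsto-\log\det\operatorname{diag}(A')+\tfrac12\operatorname{tr}(A^{-2}A'^2).$$
This function is strictly convex on symmetric matrices with positive diagonal. Its gradient is
$$-\operatorname{diag}(A')^{-1}+\tfrac12(A^{-2}A'+A'A^{-2}).$$
Since $\operatorname{diag}(A^2)=(1+2r^2)I$, the gradient vanishes at $A'=A^2/\sqrt{1+2r^2}$, which is again a Kronecker sum. By convexity, the estimator converges to this matrix. The limit has an edge between every two vertices at distance two, whereas $A$ has no such edge.
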